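# Sharp Limits on Variance Amplification in Round-to-Nearest-Even Accumulation of Sign-Symmetric Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Accumulators for deep learning have been sized using the variance retention ratio (VRR), the variance of a computed sum divided by that of the exact sum. This ratio is taken to be at most one. We ask how large it can actually be under binary round-to-nearest-even with $m\ge2$ mantissa bits and unrestricted exponent range, without modeling the rounding errors. For terms that are symmetric given the earlier terms, we determine the supremum of the VRR over all lengths exactly, for every $m$. It is less than $8$ and tends to $8$ as $m$ grows. The extremal terms are uncorrelated but dependent, although independent terms $\pm3$ already exceed $1.2$ for large $m$. With $L$ levels of chunking and symmetry of each chunk, the supremum tends to $8(36/5)^{L-1}$. For conditionally symmetric terms in a single accumulator, we also prove a Hoeffding inequality valid at every length. Its exponent is $-\lambda^2/8$ in place of $-\lambda^2/2$, and no better constant holds uniformly in $m$, even for independent terms. For zero-mean martingale differences without symmetry, the supremum of the VRR is exactly $12\cdot2^m$. Under stochastic rounding it is infinite.

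## 1 Introduction

The dot products of deep learning are long, and narrow accumulators make them cheaper. Sakr et al. (2019) proposed choosing the accumulator width by the variance it retains. Weight initialization is designed around the variance of exact sums, so an accumulator that changes this variance can harm training. In their model, the accumulator discards bits of small addends, an effect called swamping. Variance can then only be lost.

An IEEE adder can also create variance. An addend slightly larger than half the gap between floating-point numbers moves the accumulator by a whole gap. At a power of two, the gaps on the two sides differ, so even a fair sign can push the accumulator outward on average. Excess variance disturbs an initialization just as lost variance does, and it also threatens overflow. This leads to our question: *how much variance can an accumulator create?*

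The usual error bounds grow with the accumulation length and leave open whether there is any limit. We show that, for sign-symmetric terms, the limit is an absolute constant, and we compute it.

### 1.1 Related Works

Worst-case analyses apply to actual rounding. For $n$ floating-point terms $p_k$ and unit roundoff $u=2^{-m-1}$, Jeannerod and Rump (2013) bound the error by $(n-1)u\sum|p_k|$. For uncorrelated zero-mean terms, this gives $VRR\le(1+n^{3/2}u)^2$.

Probabilistic analyses are sharper but assume mean-independent rounding errors (Higham and Mary, 2020; Hallman and Ipsen, 2022). Stochastic rounding has this property (Connolly et al., 2021), while round-to-nearest does not. Hallman (2021) observed that such bounds grow rapidly once $u\sqrt n\approx1$ and stop describing deterministic rounding. Sao et al. (2026) give an exact second-moment recurrence for unbiased rounding and calibrate a model empirically for round-to-nearest. Mikaitis and Woolfenden (2026) classify and detect forms of swamping.

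The closest setting to ours is that of Jeendgar et al. (2026), who study round-to-nearest with random signs. They compute the mean-square error for a given list of magnitudes by dynamic programming, and they exhibit an inward bias at a power of two. We know of no earlier bound on the computed variance that is uniform in length, precision and magnitudes.

We use several classical ideas. Sharp martingale inequalities are commonly proved by finding a special function (Burkholder, 1991). Exponential supermartingales for conditionally symmetric sums appear in de la Peña (1999). Reading a floating-point encoding as a piecewise linear logarithm goes back to Mitchell (1962). Reiser and Knuth (1975) showed that ties-to-even prevents drift when one number is alternately added and subtracted.

### 1.2 Contributions

We find the least input variance with which conditionally symmetric terms can drive an accumulator to a prescribed magnitude (Lemma 1). This gives their exact largest VRR at each mantissa width (Theorem 1), an asymptotically sharp version for symmetric chunks (Corollary 1), and a proof that the VRR of long i.i.d. symmetric accumulations collapses (Corollary 2). We also obtain a tail bound whose exponent is sharp as $m\to\infty$ (Theorem 2).

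All upper bounds cover independent symmetric terms, and Theorem 2 is sharp within that class. We do not determine the largest VRR for independent symmetric terms. For large $m$, our results place it between $1.2$ and $8$.

## 2 Background on Floating-Point Accumulation

**Representation:** Fix $m\ge2$ and put $M=2^m$. The *floats* are
$$\mathbb F=\{0\}\cup\{\pm j2^e:\ j,e\in\mathbb Z,\ M\le j<2M\}.$$
Following Rump et al. (2008), $\operatorname{ufp}(x)$ is the largest power of two not exceeding $|x|$, with $\operatorname{ufp}(0)=0$. The gap from a nonzero float $x$ to its outer neighbor is $h(x)=\operatorname{ufp}(x)/M$. A *binade* is an interval $[b,2b]$ with $b$ a power of two.

**Accumulation:** The map $\operatorname{fl}$ rounds to the nearest float, with ties going to even $j$. For real terms $p_1,\dots,p_n$, let
$$\hat s_0=0,\qquad \hat s_k=\operatorname{fl}(\hat s_{k-1}+p_k),\qquad VRR=\frac{Var(\hat s_n)}{Var(p_1+\dots+p_n)}.\tag{1}$$
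If the terms are multiples of the smallest subnormal number, an IEEE accumulator follows (1) until it overflows.

**Symmetry:** The terms are *conditionally symmetric* if, given $p_1,\dots,p_{k-1}$, the variables $p_k$ and $-p_k$ have the same law. Independent symmetric terms qualify. So do the products in a forward dot product at initialization, provided the weights are independent, symmetric and independent of the activations. The activations may have any joint law.

We call $\sum_k\mathbf E p_k^2$ the *energy*, and assume it is finite and positive whenever we discuss the VRR. For martingale differences, including conditionally symmetric terms, the energy is the denominator in (1).

## 3 Accumulation Can Create Variance

We begin with independent, zero-mean terms of equal variance, as assumed by Sakr et al. (2019). Each needs only one mantissa bit.

**Proposition 1.** *Let $n=4^m$, and let the terms be independent and uniform on $\{-3,3\}$. As $m\to\infty$, the VRR converges to a limit greater than $1.2$.*

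The proof is in Appendix F. Between magnitudes $2M$ and $8M$, steps of size $3$ are executed as steps of size $4$. This gain outweighs the loss from swamping at $8M$.

Two effects suggest how far amplification can go. First, rounding can double a step, which multiplies its variance by four. Second, steps just above half a gap make the *bit pattern* of the accumulator perform a simple random walk. The bit pattern approximates $\log|\hat s_k|$, and the logarithm of the radius is also driftless for planar Brownian motion, whose mean square grows at twice the one-dimensional rate. This heuristic suggests a factor of $4\times2$. The next section proves it.

## 4 Variance Amplification Analysis

### 4.1 The Largest Variance Retention Ratio

Put $\theta=\frac34\,2^{-m}$ and define
$$\Phi(x)=\frac{1+\theta}{8}\,x^2+\frac{1-\theta}{8}\Big(|x|-\frac43\operatorname{ufp}(x)\Big)^2.\tag{2}$$
In exact arithmetic, ending at $\pm x$ costs energy $x^2$. The following lemma shows that an accumulator lowers this cost to $\Phi(x)$.

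**Lemma 1.**

*(a) Conditionally symmetric terms satisfy*
$$\mathbf E\,\Phi(\hat s_n)\le\sum_{k=1}^n\mathbf E\operatorname{ufp}(p_k)^2\le\sum_{k=1}^n\mathbf E\,p_k^2.$$

*(b) Let $x$ be a positive float, $\varepsilon>0$ and $0<\delta\le1/4$. There is a finite conditionally symmetric sequence, with each term zero or of the form $\pm(1+\delta)2^e$, such that*
$$P(|\hat s_n|=x)\ge1-\varepsilon,\qquad\sum_k\mathbf E\operatorname{ufp}(p_k)^2\le\Phi(x)+\varepsilon.$$
*Its law is unchanged by negating all terms.*

Appendix A contains the proof. Maximizing $x^2/\Phi(x)$ gives our main result.

**Theorem 1.** *For each $m\ge2$, the supremum of the VRR over all lengths and all conditionally symmetric terms is*
$$K_m=\frac{8}{1+\theta+(1-\theta)\big(2^{m+2}-(-1)^m\big)^{-2}}<8.\tag{3}$$
*The supremum is the same if the terms must have equal variances. If they must also have at most $m_p\ge2$ mantissa bits, it lies between $(1+2^{-m_p})^{-2}K_m$ and $K_m$.*

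The proof is in Appendix B. Note that $K_m\to8$ as $m\to\infty$. A wider mantissa therefore does not remove the worst-case amplification when the length is unrestricted.

### 4.2 The Largest VRR with Chunking

Chunking sums short runs of terms first and then sums their results (Wang et al., 2018). Call each term a chunk of level $0$. A chunk of level $\ell$ is a run of consecutive chunks of level $\ell-1$, whose values it accumulates by (1). The whole input is one chunk of level $L$.

The input is *chunkwise symmetric* if the vector of terms in each chunk, given all terms before it, has the same law as its negative. Independent symmetric terms qualify for every choice of chunks.

**Corollary 1.** *Let $K_{m,L}$ be the supremum of the VRR over all chunk sizes and all chunkwise symmetric inputs with $L$ levels. Then*
$$\frac{K_m}{\Phi(1+2^{-m})^{L-1}}\le K_{m,L}\le K_m\Big(\frac{36}{5+3\cdot2^{-m}}\Big)^{L-1}.$$
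*In particular, $K_{m,L}\to8(36/5)^{L-1}$ as $m\to\infty$.*

This is proved in Appendix C. Two levels give $57.6$ rather than $64$. A single level gains most by stopping near $4/3$ times a power of two, but the next level gains most from inputs just above a power of two.

### 4.3 VRR for Long and Sparse Accumulations

A truncated version of $\Phi$ also captures the loss of variance.

**Corollary 2.** *For conditionally symmetric terms and every $\tau>0$,*
$$\mathbf E\,\hat s_n^2\le64\Big(4^m\tau^2+\sum_{k=1}^n\mathbf E\big[p_k^2\,\mathbf 1_{\{|p_k|\ge\tau\}}\big]\Big).$$

The proof is in Appendix D. Suppose each term is independently zero with probability $1-\rho$, and otherwise is a copy of a fixed symmetric variable $X$ of unit variance. Then
$$VRR\le64\Big(\frac{4^m\tau^2}{\rho n}+\mathbf E\big[X^2\mathbf 1_{\{|X|\ge\tau\}}\big]\Big).$$
Hence $VRR\to0$ whenever $\rho n/4^m\to\infty$, and retaining half the variance requires $m\ge\frac12\log_2(\rho n)-C_X$. For these terms, this confirms the collapse that Sakr et al. (2019) derived by assuming that accumulation halts after full swamping. It also supports their use of the effective length $\rho n$.

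### 4.4 VRR with Skewed Terms or Other Rounding Rules

Both the symmetry and the rounding rule matter.

**Proposition 2.**

*(a) Over all martingale difference sequences, the supremum of the VRR under round-to-nearest-even is exactly $12\cdot2^m$.*

*(b) If ties are rounded away from zero, its supremum over conditionally symmetric terms exceeds $4\cdot2^m$.*

*(c) Under unbiased stochastic rounding, its supremum over independent symmetric terms is infinite for every $m$.*

The proof is in Appendix G.

### 4.5 Usage for the Exponent Range

Choosing an exponent range requires control of every partial sum. In exact arithmetic, Hoeffding's inequality gives a tail of $2e^{-\lambda^2/2}$. Its floating-point counterpart is as follows.

**Theorem 2.** *For conditionally symmetric terms, every $m\ge2$, every $n$, every $\sigma>0$ and every $\lambda\ge2$,*
$$P\Big(\max_{k\le n}|\hat s_k|\ge\lambda\sigma\ \text{ and }\ \sum_{k=1}^np_k^2\le\sigma^2\Big)\le3\lambda e^{-\lambda^2/8}.\tag{4}$$
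*Conversely, fix $0<c<8$. For all large $m$, there are deterministic floats $a_k$ and numbers $\lambda_m\to\infty$ such that the terms $\pm a_k$, with independent fair signs and $\sigma^2=\sum a_k^2$, satisfy*
$$P(\hat s_n\ge\lambda_m\sigma)\ge e^{-\lambda_m^2/c}.$$

Appendix E contains the proof. Up to the prefactor, rounding costs a factor of two in range, which is one binade, however long the accumulation is. For example, take fixed magnitudes with independent fair signs. If the largest finite number is at least $16\|p\|_2$, the probability of overflow is below $10^{-12}$.

## 5 Numerical Values

The table evaluates our formulas. It involves no simulation, and the intervals are rounded outward.

| Mantissa bits $m$ | Symmetric terms, $K_m$ | Two-level chunking, $K_{m,2}$ | Martingale differences |
|---|---|---|---|
| 2 | $450/67\approx6.716$ | $[28.8,\ 42.1]$ | 48 |
| 3 | $1089/149\approx7.309$ | $[41.0,\ 49.0]$ | 96 |
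| 5 | $7.816$ | $[53.1,\ 55.3]$ | 384 |
| 7 | $7.953$ | $[56.4,\ 57.0]$ | 1536 |
| 10 | $7.994$ | $[57.4,\ 57.6]$ | 12288 |

These are worst cases, and they do not predict the VRR of a typical layer.

## 6 Conclusion

Round-to-nearest-even can amplify the variance of a conditionally symmetric sum, but only by a factor below eight, and the computed sum keeps Gaussian tails at every length. The variance bound has no analogue for stochastic rounding. The symmetry assumption holds for forward products under symmetric initialization, but it need not persist during training. Two questions remain open: the exact largest VRR for independent symmetric terms, and whether it stays bounded as the number of chunking levels grows.

# APPENDIX

## Preliminaries

List the positive floats in increasing order as $(x_i)_{i\in\mathbb Z}$, with $x_0=1$. The gaps $h_i=x_{i+1}-x_i$ are nondecreasing. Thus the linear interpolation $\xi$ of $i\mapsto x_i$ is convex, and its inverse $\iota$ is concave.

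The map $\operatorname{fl}$ is odd and nondecreasing, and it commutes with scaling by two. For a float $s\ge0$ and a real $p>0$, write
$$A=\operatorname{fl}(s+p),\qquad B=|\operatorname{fl}(s-p)|\le A.$$

**Fact 1.** *We have $A\le s+2p$. If $p\ge s$, then $A\le2p$.*

The rounding error is at most the distance from $s+p$ to any float. Use the floats $s$ and $2s$, respectively.

**Fact 2.** *If $p<s=x_i$ and $A=x_{i+U}$, then $B\le x_{i-U}$.*

Let $r$ round to the nearest integer, with ties to even. Since $M$ is even, the index and significand of a float have the same parity. Hence $\iota(\operatorname{fl}(x))=r(\iota(x))$ for $x>0$. Concavity gives $\iota(s-p)\le2i-\iota(s+p)$. Now apply $r$, which is nondecreasing and satisfies $r(2i-t)=2i-r(t)$.

**Fact 3.** *If $b=\operatorname{ufp}(p)\le s$, then $A\le s+2b$.*

If $2b<h(s)$, then $p<2b\le h(s)/2$ and $A=s$. Otherwise $s+2b$ is a multiple of $h(s)$ in $(s,4\operatorname{ufp}(s))$, where the gaps are $h(s)$ and $2h(s)$. It is therefore a float or the midpoint of two adjacent floats. The claim follows because $s+p<s+2b$.

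## A Proof of Lemma 1

**The function $\Phi$.** By (2), $\Phi$ is even, continuous and increasing on $[0,\infty)$, and $\Phi(2x)=4\Phi(x)$. On each binade it is a quadratic with leading coefficient $1/4$. We claim that
$$\Phi(x_{i+1})-2\Phi(x_i)+\Phi(x_{i-1})=h_i^2/2.\tag{5}$$
This is immediate in the interior of a binade. By scaling, it remains to check $x_i=1$, where $h=h_i=4\theta/3$. The right and left slopes of $8\Phi$ there are $(4+8\theta)/3$ and $(8+4\theta)/3$. Eight times the left side of (5) is therefore
$$h\,\frac{4+8\theta}3+2h^2-\frac h2\cdot\frac{8+4\theta}3+\frac{h^2}2=2\theta h+\frac52h^2=4h^2.$$

For $z\ge0$, define a truncated function on $\mathbb F$ by
$$\Phi_z(0)=0,\qquad\Phi_z(\pm x_i)=\frac12\sum_{l<i,\ x_l\ge z}(i-l)h_l^2.\tag{6}$$
Its second difference at $i$ is $\frac12h_i^2\mathbf 1_{\{x_i\ge z\}}$. By (5), $\Phi(x_i)-\Phi_0(x_i)$ is affine in $i$. It vanishes as $i\to-\infty$, so $\Phi_0=\Phi$ on $\mathbb F$. Consequently, both $\Phi_z$ and $\Phi-\Phi_z$ are nonnegative and nondecreasing in magnitude.

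**Part (a).** We prove that, for all $z\ge0$, $s\in\mathbb F$ and $p\in\mathbb R$,
$$\Phi_z(\operatorname{fl}(s+p))+\Phi_z(\operatorname{fl}(s-p))-2\Phi_z(s)\le2\operatorname{ufp}(p)^2.\tag{7}$$
We may assume $s\ge0$ and $p>0$. Put $b=\operatorname{ufp}(p)$, and let $D$ be the left side of (7).

*Case 1: $p<s=x_i$.* Write $A=x_{i+U}$, $f_j=\Phi_z(x_j)$ and $\Delta_j=f_{j+1}-2f_j+f_{j-1}$. By Fact 2 and telescoping,
$$D\le f_{i+U}-2f_i+f_{i-U}=\sum_{l,l'=0}^{U-1}\Delta_{i+l+l'-U+1}.$$
Since $l+l'-U+1\le\min(l,l')$, each summand is at most $\frac12h_{i+l}h_{i+l'}$. Hence $D\le\frac12(A-s)^2\le2b^2$, by Fact 3.

*Case 2: $s<b$.* Here $A\le3b$ and $B\le2b$. Using $\theta\le3/16$,
$$D\le\Phi(3b)+\Phi(2b)=\frac{122+112\theta}{72}\,b^2\le\frac{143}{72}\,b^2.$$

*Case 3: $b\le s\le p$.* Here $B\le b\le s$. By Fact 3,
$$D\le\Phi_z(A)-\Phi_z(s)\le\Phi(A)-\Phi(s)\le\Phi(s+2b)-\Phi(s).$$
The last expression is affine in $s\in[b,2b]$, because the leading coefficients cancel. Its endpoint values are $(1+\theta)b^2$ and $(10+8\theta)b^2/6$. Both are below $2b^2$.

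This proves (7). Conditional symmetry now gives
$$\mathbf E\,\Phi(\hat s_k)\le\mathbf E\,\Phi(\hat s_{k-1})+\mathbf E\operatorname{ufp}(p_k)^2,$$
and part (a) follows by summing.

**Part (b).** Let $\epsilon_k$ be independent fair signs. Take $p_1=\epsilon_1(1+\delta)2^e$, where $4^e\le\varepsilon$ and $2^{e+1}<x$. Afterwards, take
$$p_k=\epsilon_k(1+\delta)\,h(\hat s_{k-1})/2$$
until the accumulator first has magnitude $x$, and take $p_k=0$ from then on.

Each of these nonzero terms moves the accumulator to an adjacent float. This includes an inward step from a power of two, where the term is $1+\delta<3/2$ times the inner gap. Thus $\iota(|\hat s_k|)$ is a simple random walk stopped at $\iota(x)$. By recurrence, $P(|\hat s_n|=x)\to1$.

By (5), for $k\ge2$ the expected increase of $\Phi$ at step $k$ is exactly $\mathbf E\operatorname{ufp}(p_k)^2$. These increases sum to at most $\Phi(x)$, because $|\hat s_n|\le x$. The first term contributes at most $\varepsilon$. Finally, negating all the signs negates all the terms. ∎

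## B Proof of Theorem 1

For a float $x=j/M\in[1,2)$,
$$\frac{8\Phi(x)}{x^2}=1+\theta+(1-\theta)\Big(\frac{3j-4M}{3j}\Big)^2.$$
The integer $|3j-4M|$ is never zero, and it equals one exactly when $3j=4M-(-1)^m$. For every other $j$, the fraction has magnitude at least $2/(6M)\ge1/(4M-1)$. Hence the maximum of $x^2/\Phi(x)$ over nonzero floats is $K_m$. Lemma 1(a) gives
$$Var(\hat s_n)\le K_m\mathbf E\,\Phi(\hat s_n)\le K_m\sum_k\mathbf E\,p_k^2.$$

Conversely, apply Lemma 1(b) at a maximizing $x$. The computed sum has mean zero, so
$$VRR\ge\frac{(1-\varepsilon)x^2}{(1+\delta)^2(\Phi(x)+\varepsilon)}.$$
Let $\varepsilon\to0$. Then either let $\delta\to0$ or take $\delta=2^{-m_p}$.

To make the variances equal, take $\delta$ dyadic. Each $v_k=\mathbf Ep_k^2$ is then a positive rational number. Choose $N$ so that every $Nv_k$ is an integer. Replace $p_k$ by $Nv_k$ slots, put $p_k$ in one slot chosen uniformly and independently, and fill the others with zeros. Conditional symmetry is preserved, the exact and computed sums are unchanged, and every slot has variance $1/N$. ∎

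## C Proof of Corollary 1

Since $\operatorname{fl}$ is odd, the values of the children of any chunk are conditionally symmetric. Also, $\Phi(y)\ge\Phi(1)\operatorname{ufp}(y)^2$. For a chunk with value $y$ and children with values $y_j$, Lemma 1(a) therefore gives
$$\mathbf E\,\Phi(y)\le\Phi(1)^{-1}\sum_j\mathbf E\,\Phi(y_j),\qquad\Phi(1)=\frac{5+3/M}{36}.$$
Apply this at levels $L,\dots,2$, and apply Lemma 1(a) at level $1$. Together with $y^2\le K_m\Phi(y)$, this proves the upper bound.

For the lower bound, recall that $x_1=1+1/M$. We show by induction that, for every positive float $x$ and $\varepsilon>0$, some chunkwise symmetric input with $L$ levels yields $\pm x$ with probability at least $1-\varepsilon$ and has energy at most $\Phi(x)\Phi(x_1)^{L-1}+\varepsilon$. For $L=1$, this is Lemma 1(b) with small $\delta$.

For $L>1$, take the sequence of Lemma 1(b) with $\delta=1/M$ and tolerance $\varepsilon'$, and let $n$ be its length. Whenever it calls for a term $\pm2^ex_1$, substitute a fresh copy of the input with $L-1$ levels, target $x_1$ and tolerance $\varepsilon''$, scaled by $2^e$. Use all-zero chunks for zero terms, and also after any copy misses its target.

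Each scale is fixed before its copy starts and is unchanged by negating the whole input. The new input is thus chunkwise symmetric. A successful copy has a fair sign, so the outer accumulator follows the original process until the first miss. It ends at $\pm x$ with probability at least $1-\varepsilon'-n\varepsilon''$. The energy is at most
$$\big(\Phi(x)+\varepsilon'\big)\big(\Phi(x_1)^{L-1}+\varepsilon''\big).$$
Choosing first $\varepsilon'$ and then $\varepsilon''$ small completes the induction. The output has mean zero, so a maximizer of $x^2/\Phi(x)$ gives the lower bound. ∎

## D Proof of Corollary 2

Choose a power of two $z$ with $\tau\le h(z)/2<2\tau$, so that $z<4M\tau$. A term of magnitude below $\tau$ cannot move the accumulator out of $[-z,z]$, and it does not move an accumulator outside that interval. It therefore leaves $\Phi_z$ unchanged. By (7),
$$\mathbf E\,\Phi_z(\hat s_n)\le\sum_k\mathbf E\big[p_k^2\mathbf 1_{\{|p_k|\ge\tau\}}\big].$$

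For a float $x\ge2z$, the interval $[x/2,x)$ contains $M$ floats, each with gap at least $x/(4M)$. By (6),
$$\Phi_z(x)\ge\frac12\cdot\frac{M^2}2\cdot\frac{x^2}{16M^2}=\frac{x^2}{64}.$$
Thus $x^2\le4z^2+64\Phi_z(x)$ for every float $x$. Taking expectations finishes the proof. ∎

## E Proof of Theorem 2

**A substitute for the hyperbolic cosine.** Fix $\alpha>0$, and let $w=\alpha\xi'$, using right derivatives. This step function doubles at each multiple of $M$, so it decays exponentially at $-\infty$. Successive approximation therefore gives a solution of
$$\psi(t)=1+\int_{-\infty}^t(t-r)w(r)^2\psi(r)\,dr.$$
It is increasing and $C^1$, satisfies $\psi''=w^2\psi$ between the jumps of $w$, and has $\psi(-\infty)=1$ and $\psi'(-\infty)=0$. Put $\Psi(x)=\psi(\iota(|x|))$ and $\Psi(0)=1$.

We need a comparison principle. Let $t_0\ge-\infty$. Suppose $W$ is positive, $C^1$ and piecewise $C^2$ on $(t_0,\infty)$, with $W''\le w^2W$, a finite limit $W(t_0)$, and $W'(t_0)=0$. Set $Z(t)=\alpha(\xi(t)-\xi(t_0))$. The function
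$$W'\cosh Z-wW\sinh Z$$
starts at zero. Its derivative between jumps is $(W''-w^2W)\cosh Z\le0$, and its jumps are downward. It is therefore nonpositive, which gives
$$W'\le wW,\qquad W\le W(t_0)\cosh Z.\tag{8}$$
In particular, $\psi'\le w\psi$ and $1\le\Psi(x)\le\cosh(\alpha x)$.

**One addition.** We claim that
$$\tfrac12\big(\Psi(A)+\Psi(B)\big)\le\Psi(s)\cosh(2\alpha p)\le\Psi(s)e^{2\alpha^2p^2}.\tag{9}$$
If $p\ge s$, this follows from $B\le A\le2p$ and the bounds on $\Psi$. If $p<s=x_i$, apply (8) with $t_0=i$ to $W(t)=\psi(t)+\psi(2i-t)$. Its hypotheses hold because $w$ is nondecreasing. With $A=x_{i+U}$, Fact 2 gives
$$\Psi(A)+\Psi(B)\le W(i+U)\le2\Psi(s)\cosh\big(\alpha(A-s)\big),$$
and Fact 1 yields (9).

By conditional symmetry, $\Psi(\hat s_k)\exp\big(-2\alpha^2\sum_{j\le k}p_j^2\big)$ is a nonnegative supermartingale starting at one. The maximal inequality bounds the probability in (4) by
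$$e^{2\alpha^2\sigma^2}/\Psi(\lambda\sigma).\tag{10}$$

**Growth of $\Psi$.** Let $V=\psi+\psi'/w$, so that $1\le V\le2\psi$. Between jumps, $V'=wV$. At a jump, the summand $\psi'/w\le V/2$ is halved, so $V$ is multiplied by at least $3/4>2^{-1/2}$.

Choose a power of two $b$ with $1/2<\alpha b\le1$. For $x\ge1/\alpha$, there are at most $\log_2(x/b)$ powers of two in $(b,x]$. Hence
$$\Psi(x)\ge\tfrac12e^{\alpha(x-b)}\sqrt{b/x}\ge\frac{e^{\alpha x}}{2e\sqrt{\alpha x}},$$
where we used $\sqrt y\,e^{-y}\ge1/e$ on $[1/2,1]$. Take $x=\lambda\sigma$ and $\alpha=\lambda/(4\sigma)$, so that $\alpha x=\lambda^2/4\ge1$. Then (10) is at most $e\lambda e^{-\lambda^2/8}$, which proves (4).

**Sharpness.** Fix $R=2^J$ with $J$ large, and let $M\to\infty$. Start with $M/R^2$ terms of magnitude $R/M$. If all are positive, they sum exactly to $1/R$.

Then run phases $r=0,\dots,J-1$. With $b_r=2^r/R$, phase $r$ consists of $N_r=RM/b_r$ terms of magnitude $(1+1/M)b_r/(2M)$. All these magnitudes are floats, and
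$$\sigma^2=\frac1M+\Big(1+\frac1M\Big)^2\frac{R}{4M}\sum_rb_r=\frac R{4M}\big(1+O(1/R)\big).$$
During phase $r$, each term moves an accumulator in $(b_r/2,2b_r)$ by exactly one float. In other words, the offset $I=\iota(\hat s)-\iota(1/R)$ moves by the sign of the term as long as $(r-1)M<I<(r+1)M$.

Let $Q$ be the law under which the initial signs are all positive and the remaining signs are independent, with mean $v_r=(1-1/R)b_r/R$ in phase $r$. In each phase the signs have expected sum $(1-1/R)M$. The mean path therefore stays at distance at least $M/R$ from the ends of the permitted intervals.

There are $O_R(M)$ terms. By Kolmogorov's inequality, the sign sums stay within less than $M/R$ of their mean path with $Q$-probability tending to one. In that case the final offset is at least $JM-(J+1)M/R$. Gaps below $1$ are at most $1/(2M)$, so the event $E=\{\hat s_n\ge1-J/R\}$ has $Q(E)\to1$.

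A sign of mean $v$ has relative entropy at most $(v^2+v^4)/2$ with respect to a fair sign. Thus
$$KL(Q\|P)\le\frac M{R^2}\ln2+\sum_rN_r\frac{v_r^2+v_r^4}2\le\frac M{2R}\big(1+O(1/R)\big).$$
Set $\lambda_m=(1-J/R)/\sigma$. Then $\lambda_m\to\infty$ and $\lambda_m^2/8=\frac M{2R}(1+O(J/R))$. The standard inequality $Q(E)\ln(1/P(E))\le KL(Q\|P)+\ln2$ now gives
$$\ln\frac1{P(E)}\le\big(1+O(J/R)+o(1)\big)\frac{\lambda_m^2}8.$$
Choosing $J$ large enough in terms of $c$ completes the proof. ∎

## F Proof of Proposition 1

Let $b=2M$. Every integer in $[-b,b]$ is a float. On $[b,2b]$ the gap is $2$, and ties go to multiples of $4$. The next two binades have gaps $4$ and $8$. The transitions from nonnegative states are as follows, and those from negative states are symmetric.

| $s$ | $\operatorname{fl}(s-3)$ | $\operatorname{fl}(s+3)$ |
|---|---|---|
| integer in $[0,b-3]$ | $s-3$ | $s+3$ |
| $b$ | $b-3$ | $b+4$ |
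| multiple of $4$ in $(b,4b)$ | $s-4$ | $s+4$ |
| $4b$ | $4b-4$ | $4b$ |
| $b-2$ | $b-5$ | $b$ |
| $b-1$ | $b-4$ | $b+2$ |
| $b+2$ | $b-1$ | $b+4$ |

Call the last three states and their negatives exceptional. Let $g$ be odd and continuous, with slope $1/3$ on $[0,b]$ and slope $1/4$ beyond. Away from exceptional states, $g(\hat s_k)$ is a simple random walk whose outward steps are blocked at $\pm13M/6$. Each exceptional step perturbs this walk by less than one.

From an exceptional state, two outward steps lead to a multiple of $4$ outside $[-b,b]$. No exceptional state can then occur before the accumulator changes sign. By Donsker's theorem, the probability that it keeps its sign for another $n=M^2$ steps is bounded below for large $m$. The number of exceptional steps is thus bounded in probability.

By Donsker's theorem and continuity of the two-sided reflection map, $g(\hat s_n)/M$ converges in law to Brownian motion reflected in $[-13/6,13/6]$ at time one. This is a standard normal $G$ folded into that interval. Hence $|\hat s_n|/M$ converges in law to $f(|G|)$, where $f\ge0$ is $4$-Lipschitz, equals $3y$ on $[0,2/3]$, and equals $4y-2/3$ on $[2/3,13/6]$. Since $|\hat s_n|\le8M$ and $\mathbf E\hat s_n=0$, the VRR converges to $\mathbf Ef(|G|)^2/9$.

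For $y\ge13/6$, we have $f(y)\ge(8-4(y-13/6))_+$. Therefore, for all $y\ge0$,
$$f(y)^2\ge9y^2+4(y-\tfrac23)_++7(y-\tfrac23)_+^2-128(y-\tfrac{13}6)_+-16(y-\tfrac{25}6)_+^2.$$
With $\varphi$ the normal density and $T$ its upper tail,
$$\mathbf E(G-a)_+=\varphi(a)-aT(a),\qquad\mathbf E(G-a)_+^2=(1+a^2)T(a)-a\varphi(a).$$
Both exceed $0.151$ at $a=2/3$. The first is below $0.0054$ at $a=13/6$, and the second is below $10^{-5}$ at $a=25/6$. The limit is thus at least
$$1+\tfrac29\big(11\cdot0.151-128\cdot0.0054-16\cdot10^{-5}\big)>1.2.\qquad∎$$

## G Proof of Proposition 2

**(a)** For a float $x$ with $b=\operatorname{ufp}(x)$, put
$$\Gamma(x)=\frac14\sum_{x_i<|x|}h_i^2=\frac{b\,(|x|-2b/3)}{4M}.$$
Since $(|x|-b)(|x|-2b)\le0$, we have $x^2\le12M\,\Gamma(x)$, with equality at powers of two. By Fact 1, an addition raises $\Gamma$ by at most $\frac14(|\hat s_k|-|\hat s_{k-1}|)_+^2\le p_k^2$. Hence $\hat s_n^2\le12M\sum p_k^2$ for every input.

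For sharpness, start with a tiny term of fair sign. Let $a=(1+\delta)h(\hat s_{k-1})/2$. Step outward by $a$ with probability $q$, and otherwise inward by $aq/(1-q)$. This step has mean zero and variance $a^2q/(1-q)$. For small $\delta$ and $q$, the outward step advances one float and the inward step is swamped. Each advance therefore costs expected energy $a^2/(1-q)$.

Stop at magnitude $1$, and truncate at a large length. The output is symmetric and has magnitude $1$ with probability close to one. Apart from the first term, the energy is at most $(1+\delta)^2\Gamma(1)/(1-q)$, which approaches $1/(12M)$.

**(b)** Start and stop in the same way, but use the terms $\pm h(\hat s_{k-1})/2$ with fair signs. If $x_i$ is not a power of two, an outward step advances and an inward step does nothing. Advancing from $x_i$ thus costs $h_i^2/2$. At a power of two, an inward step retreats by one float. This happens once on average and adds a cost of $h_i^2/8$. Apart from the first term, the energy is at most $\frac58\sum_{i<0}h_i^2=5/(24M)$. The supremum is therefore at least $24M/5$.

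**(c)** Use one term $\pm1$ followed by $N$ terms $\pm a$, with $a=N^{-1/2}$ and independent fair signs. Under stochastic rounding, $\hat s_k$ is a martingale, so $\mathbf E|\hat s_k|\ge1$ for $k\ge1$.

Given an outward term at $s\ne0$, the outward displacement has mean $a$ and is either zero or at least $h(s)\ge|s|/(2M)$. Its second moment is therefore at least $a|s|/(2M)$. Each of the $N$ steps thus adds variance at least $a/(4M)$. The energy is $2$, so $VRR\ge\sqrt N/(8M)$, which is unbounded. ∎
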